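# Nearest Neighbor Divergence Estimators for Features Sampled on a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k$-nearest neighbor divergence estimators used to build kernels between images, in the setting where they are applied: each feature set comes from a regular grid on a single image. As the grid is refined, these features are neither independent nor mixing. We show that they can still imitate an i.i.d. sample at the scale of nearest neighbor distances. An arbitrarily slight smooth random deformation makes the features of any measurable image locally Poisson, provided that there is no region on which the features both have a density and determine their location. The same conclusion holds for all measurable functions of a class of Gaussian fields. Under mild boundedness conditions, the Hellinger estimator and the Rényi estimators of order below one are then consistent for every fixed $k$. For piecewise smooth images the proviso is also necessary.

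## 1. Introduction

Many vision systems describe an image by an unordered set of local feature vectors. Póczos, Xiong, Sutherland and Schneider [18] compare two such sets by estimating a divergence between the distributions behind them, and turn the result into a kernel. Their estimator uses only $k$-nearest neighbor ($k$-NN) distances, with $k$ fixed. It is consistent because an i.i.d. sample looks locally like a Poisson process, so that its bias is a known ratio of gamma functions.

In the image experiments of [18], however, the features are dense SIFT descriptors, computed at the nodes of a regular grid. A larger sample from the same image means a finer grid, and hence stronger dependence between adjacent features. This does little harm to a histogram with fixed bins. It could ruin a fixed-$k$ estimator, which depends on the exact law of the smallest gaps in the sample. For example, if the feature at $(t_1,t_2)$ is $t_1$, then the feature distribution is uniform, but on a fine grid every $k$-NN distance within the image is zero.

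In this paper we ask when the estimator converges to the divergence between the feature distributions of two images as the grid is refined.

Our main answer places no regularity assumption on the image. We take an arbitrary measurable template and deform it by a smooth random map, which may be as close to the identity as we like. The only possible obstruction is a set of positive area on which the features have a density and also identify the location. Without such a set, the grid features are asymptotically Poisson and the i.i.d. bias correction is exactly right. For piecewise smooth templates, such a set does cause inconsistency. We also treat Gaussian texture models, and we identify what the estimator measures when the features trace out smooth surfaces in a high-dimensional space.

Section 2 reviews earlier work, and Section 3 defines the problem and the image models. We state the results in Section 4, give examples in Section 5, and discuss their limits in Section 6. Complete proofs are in the supplementary material.

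## 2. Related Work

Leonenko et al. [12] and Póczos and Schneider [17] developed the gamma corrections used in [18]. Singh and Póczos [21] gave finite-sample bounds, Ryu et al. [19] treated general functionals, and Berrett and Samworth [3] constructed efficient two-sample estimators. All of these results assume independent observations.

Young and Dunson [22] analyzed nearest neighbor entropy estimation for mixing time series by Poisson approximation. Gao et al. [7] recently studied nearest neighbor radii under dependent sampling. Mixing arguments rely on a growing supply of nearly independent observations. In our setting one realization is observed more and more finely on a fixed domain. We know of no earlier consistency theorem for fixed-$k$ divergence estimators in this setting.

The feature distribution of a single image is an occupation measure. Berman [2] gave an integral condition under which a Gaussian process has an occupation density; see also Geman and Horowitz [8]. A condition of this type appears in our Theorem 2, where it also controls the gaps between the sampled values.

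For smooth scalar functions, Poisson statistics of values on a lattice are the subject of the Berry–Tabor conjecture [4]. Sinai [20], Major [13] and Minami [16] proved Poisson laws for lattice points between dilates of a random curve. Kim et al. [10] give recent results on pair correlations of quadratic forms. Our concern is with vector-valued features of any dimension, which need not be continuous anywhere.

Our proof borrows three ideas. Superpositions of sparse independent point processes are nearly Poisson (Grigelionis [9]). One-point and two-point estimates suffice to verify sparsity, as in Minami's work on the Anderson model [15]. Auxiliary randomness can be inserted through small admissible shifts, as in the superstructure method of Davydov et al. [6]. We shift the grid separately in each part of the image, and we derive the two-point estimate from a measure-theoretic property of the template.

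## 3. Formal Problem Setting

Let $I=[0,1]^N$ be the image domain, so that $N=2$ for photographs. An *image* is a jointly measurable random map $F:I\to\mathbb R^d$ that assigns a feature vector to each location. Its feature distribution is
$$\mu_F(S)=\operatorname{vol}\{t\in I:F(t)\in S\}.$$
We write $p$ for the density of the absolutely continuous part of $\mu_F$. Both depend on the realization of $F$. We observe the values $X_1,\dots,X_n$ of $F$ on the grid $I_r=\{1/r,2/r,\dots,1\}^N$, where $n=r^N$.

A second image $G$, with corresponding density $q$, is observed on a grid of $m$ points. Fix $k\ge1$ and $0<\alpha<1$, and put $\beta=1-\alpha$. The Rényi, Tsallis, Hellinger and Bhattacharyya kernels are built from
$$D_\alpha=\int p^\alpha q^\beta .$$
Let $\rho_k(i)$ be the distance from $X_i$ to its $k$th nearest neighbor among the other features of $F$. Let $\nu_k(z)$ be the distance from $z$ to the $k$th nearest feature of $G$. The estimator of [18] is
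$$\widehat D_\alpha=\frac{B_{k,\alpha}}{n}\sum_{i=1}^n\left(\frac{(n-1)\rho_k^d(i)}{m\,\nu_k^d(X_i)}\right)^{\beta},\qquad B_{k,\alpha}=\frac{\Gamma(k)^2}{\Gamma(k+\beta)\Gamma(k-\beta)}. \tag{1}$$

Put $h=n^{-1/d}$. The magnified sample around $z\in\mathbb R^d$ is the counting measure $\xi_z=\sum_i\delta_{(X_i-z)/h}$. A *local statistic* is a bounded measurable function $\Phi$ of a counting measure that depends only on its restriction to some ball. We denote its mean under a Poisson process of constant intensity $\lambda\ge0$ by $\Pi_\lambda\Phi$.

We call $F$ **locally Poisson** if, for every local statistic $\Phi$ and every ball $V\subset\mathbb R^d$,
$$\lim_{r\to\infty}\ \sup_{|w|\le1}\ \mathbb E\left|\int_V w(z)\big\{\Phi(\xi_z)-\Pi_{p(z)}\Phi\big\}\,dz\right|=0. \tag{2}$$
The supremum is over nonrandom measurable weights. Since the absolute value is inside the expectation, (2) describes the statistics within one image.

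### 3.1. Constructing Image Models

We consider images of the form $F=f\circ Z$. Here $f:\mathbb R^{d_0}\to\mathbb R^d$ is a fixed Borel map, and $Z:I\to\mathbb R^{d_0}$ is a continuous Gaussian field with any mean. We assume throughout:

**(A1)** The Cameron–Martin space $\mathcal H$ of $Z$ contains $C^\infty(I;\mathbb R^{d_0})$.

**(A2)** For $s\ne t$, the pair $(Z(s),Z(t))$ has a density bounded by $\kappa(|s-t|)$, where $\kappa:(0,\infty)\to(0,\infty)$ is nonincreasing.

When $d_0=N$ and $Z(t)=t+\varepsilon W(t)$, this is a deformable template model [1], with template $f$ and displacement $\varepsilon W$. When $f$ is the identity, it is a Gaussian texture model.

A **chart** of $f$ is a Borel set $E$ of positive volume such that $f$ is injective on $E$ and $\operatorname{vol}(E\cap f^{-1}(S))=0$ for every null set $S\subset\mathbb R^d$. On a chart, the features have a density and determine the location.

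## 4. Nonparametric Kernel Estimation on a Grid

The first two theorems give conditions under which grid features are locally Poisson.

**Theorem 1 (Deformed templates)** *Let $d_0=N$, let $Z$ have $C^1$ paths, and let (A2) hold with $\kappa(u)=Cu^{-N}$. If the Borel map $f:\mathbb R^N\to\mathbb R^d$ has no chart, then $f\circ Z$ is locally Poisson.*

**Theorem 2 (Textures)** *If $\int_0^1\kappa(u)u^{N-1}du<\infty$, then $f\circ Z$ is locally Poisson for every Borel map $f$.*

In Theorem 1 this integral diverges, and the condition on $f$ takes its place. Property (2) survives conditioning on an event of positive probability. We may therefore also require the deformation to be injective and within any prescribed $C^1$ distance of the identity.

**Theorem 3 (Consistency)** *Let $F$ and $G$ be independent, locally Poisson images. Assume that $\sup_t|F(t)|\le\Delta$ for a random variable with $\mathbb E\Delta^d<\infty$, and that the vectors $G(t)$, $t\in I$, have uniformly bounded densities. Let $n,m\to\infty$ with $m/n$ bounded. Then, for every $k\ge1$ and $0<\alpha<1$,*
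$$\mathbb E\big|\widehat D_\alpha-D_\alpha\big|^s\to0\qquad\text{for } 1\le s<1/(1-\alpha).$$

Thus (1) is asymptotically unbiased for every order in $(0,1)$, and $L_2$ consistent for $\alpha>1/2$. Neither $p$ nor $q$ has to be continuous or bounded away from zero.

Ignoring the singular parts in $D_\alpha$ loses nothing here. Given $F$, the singular part of $\mu_F$ lives on a null set, and $\mu_G$ almost surely gives that set no mass. For finitely many independent images satisfying the assumptions, kernel values that are continuous in $D_\alpha$ converge in probability. So does the Gram matrix with its known diagonal, and so does its symmetrized projection onto the positive semi-definite cone.

### 4.1. Smooth Images

Call $f$ *piecewise smooth* if it is $C^\infty$ on an open set whose complement is null. For such templates the condition of Theorem 1 is sharp.

**Theorem 4 (Necessity)** *Let $N\ge2$, let $Z$ be as in Theorem 1, and let $f$ be piecewise smooth. Then $f$ has a chart if and only if $d=N$ and $O=f(\{\det\nabla f\ne0\})$ is nonempty.*

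*In that case, let $G$ be independent of $F=f\circ Z$, let the vectors $G(t)$ have uniformly bounded densities, and let $\int_Oq>0$ with positive probability. Then, for every $k\geq 1$ and $0<\alpha<1$, the estimator $\widehat D_\alpha$ fails to converge to $D_\alpha$ in probability as $n,m\to\infty$.*

Section 5.2 supplies such a $G$ that is also locally Poisson. Hence, for $N\ge2$, a bounded piecewise smooth template gives consistent estimates against every $G$ allowed in Theorem 3 **if and only if** it has no chart.

When $d>2N$, two generic smooth images trace out disjoint embedded surfaces, and their Rényi divergence is infinite. The estimator still has a limit after rescaling.

**Proposition 5 (Disjoint surfaces)** *Let $F$ be a fixed injective $C^1$ map whose derivative is everywhere injective. Let $G$ be continuous with $F(I)\cap G(I)=\emptyset$, and let $m=n$. Write $\lambda_k(t)$ for the $k$th smallest of the numbers $|\nabla F(t)v|$, $v\in\mathbb Z^N\setminus\{0\}$, counted with multiplicity. Then*
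$$r^{d\beta}\widehat D_\alpha\to B_{k,\alpha}\int_I\left(\frac{\lambda_k(t)}{\operatorname{dist}(F(t),G(I))}\right)^{d\beta}dt.$$

Here the estimated Rényi divergence $-\beta^{-1}\log\widehat D_\alpha$ equals $d\log r$ plus a convergent term. That term measures the distance between the surfaces relative to the local rate of change of the features.

## 5. Examples

Let $W$ have independent centered Matérn coordinates of smoothness $\theta>0$, and put $H=\min(\theta,1)$. Its Cameron–Martin space is the Sobolev space of order $\theta+N/2$, so (A1) holds. The correlation at distance $u\le\sqrt N$ lies between $0$ and $1-cu^{2H}$, so (A2) holds with $\kappa(u)=Cu^{-Hd_0}$. The paths are Hölder of every order below $H$, and are $C^1$ if $\theta>1$.

### 5.1. Deformed Templates

Theorem 1 applies to $Z(t)=t+\varepsilon W(t)$ for every $\theta>1$ and $\varepsilon>0$. It covers all piecewise smooth templates with $d\ne N$, including those with edges and constant regions.

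It also covers templates that are almost injective. Take the binary digits of the fractional parts of $x_1,\dots,x_N$, and discard an infinite set of them, however sparse. Distribute the rest among $d$ infinite sequences, which form the coordinates of $f(x)$. By Fubini's theorem over the discarded digits, any Borel set on which $f$ is injective is null. Moreover, $f$ is periodic and maps each unit cell to the uniform law on $[0,1]^d$, so $f(Z(t))$ has a bounded density. Theorems 1 and 3 therefore apply for every $d$. In contrast, the identity template fails by Theorem 4.

### 5.2. Gaussian Textures

Let $F$ and $G$ be independent copies of $W$, with $d_0=d$.

**Case $Hd<N$.** The feature distributions have densities (Section A.1). The images are locally Poisson by Theorem 2, and (1) is consistent. Taking $d=N$ and $\theta<1$ gives the image $G$ promised after Theorem 4.

**Case $Hd>N$.** The ranges are compact sets of dimension at most $N/H<d$. Property (2) then holds trivially with $p=0$, and (1) converges to the correct value $0$.

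**Case $d=N\ge2$, $\theta>1$.** The feature distributions have densities, but (1) is inconsistent by Theorem 4.

## 6. Discussion and Conclusion

We have shown that fixed-$k$ divergence estimators do not need independent features. A single slightly deformed image supplies the Poisson statistics on which they rely, as long as its template has no chart. For piecewise smooth templates this condition exactly characterizes consistency in the sense of Section 4.1.

The results also give two readings of the kernels of [18]. If high-dimensional descriptors vary roughly enough to have a density, then under our assumptions the kernels compare feature distributions as intended. If the descriptors vary smoothly, the kernels compare surfaces, as in Proposition 5. Which reading better describes SIFT at a given grid step is an empirical question that we have not tested.

Our theorems give no rates and do not cover orders $\alpha\ge1$. We proved the chart condition necessary only for piecewise smooth templates with $N\ge2$. The critical textures with $Hd=N$ and $\theta\le1$ are also not treated.

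## A. Supplementary Material

Sections A.1–A.3 work under the assumptions of Theorem 1 or Theorem 2. For a signed measure, $\|\cdot\|$ is the total variation norm. We write $\phi_b$ for the $\mathcal N(0,b^2\mathrm{Id})$ density on $\mathbb R^{d_0}$. Constants $C$ may change from line to line, but never depend on $r$. Random densities are taken in the jointly measurable versions given by differentiation.

### A.1. Basic Tools

We use two standard facts about Gaussian measures [5].

**(G1)** If $g\in\mathcal H$, then $Z+g$ and $Z$ have equivalent laws, and the probabilities they give to any event differ by at most $\|g\|_{\mathcal H}$.

**(G2)** The support of a Gaussian law on a separable Banach space is its mean plus the closure of $\mathcal H$.

By (A2) and the continuity of the covariance, the densities of the vectors $Z(t)$ are uniformly bounded.

**Occupation density of $Z$.** Almost surely, $\mu_Z$ has a density $\ell$. In Theorem 1, (A1) and (G1) make each $\nabla Z(t)$ a nondegenerate Gaussian matrix. Hence almost surely $\det\nabla Z\ne0$ almost everywhere, and the inverse function theorem gives the claim. In Theorem 2, Fatou's lemma and (A2) give, for each ball $\Omega$,
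$$\mathbb E\int_\Omega\liminf_{\epsilon\to0}\frac{\mu_Z\{y:|y-x|\le\epsilon\}}{\epsilon^{d_0}}\,\mu_Z(dx)\le C\operatorname{vol}(\Omega)\iint_{I^2}\kappa(|s-t|)\,ds\,dt<\infty .$$
A finite measure $\mu$ whose lower derivative is finite $\mu$-almost everywhere is absolutely continuous [14, Theorem 2.12]. This is the classical argument of [8].

**Transfer to feature space.** The singular part of the image under $f$ of the standard Gaussian measure lives on a Borel null set $S_0$. Put $A=f^{-1}(\mathbb R^d\setminus S_0)$. For $g\in L_1(\mathbb R^{d_0})$, the image of $1_Ag\,dx$ under $f$ has a density, which we call $Tg$. The image of $1_{A^c}g\,dx$ is singular. Thus $T$ is a positive linear contraction between the $L_1$ spaces, and $p=T\ell$.

**Lemma 6** *If $f$ has no chart and $0\le g\in L_1$, then $\sup_QT(g1_Q)\to0$ almost everywhere as $j\to\infty$, where $Q$ ranges over the dyadic cubes of side $2^{-j}$.*

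*Proof.* Disintegrate $1_Ag\,dx$ along $f$ as $\int\pi_z\,Tg(z)\,dz$, with probability measures $\pi_z$ concentrated on $A\cap f^{-1}(z)$ for $Tg\,dz$-almost every $z$. Then $T(g1_Q)(z)=Tg(z)\pi_z(Q)$ almost everywhere. For each dyadic cube let
$$E_Q=\{x\in A\cap Q:\ \pi_{f(x)}(\{x\})>\pi_{f(x)}(Q)/2\}.$$
Two points cannot each carry more than half of the mass of $Q$, so $f$ is injective on the Borel set $E_Q$. As $E_Q\subset A$ and there is no chart, $E_Q$ is null. Every atom of $\pi_z$ in $A\cap f^{-1}(z)$ belongs to some $E_Q$. Hence $\pi_z$ has no atoms for $Tg\,dz$-almost every $z$. An atomless probability measure gives uniformly small mass to small cubes. ∎

The next lemma is a quantitative form of the superposition theorem [9].

**Lemma 7** *Let $\xi_j$ be finitely many independent point processes on a ball, with total counts $M_j$ and finite intensity measures $\sigma_j$. Let $\zeta_j$ be independent Poisson processes with intensity measures $\sigma_j'$ of finite mass $m_j$. If $0\le\Phi\le1$, then*
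$$\Big|\mathbb E\Phi\big(\textstyle\sum_j\xi_j\big)-\mathbb E\Phi\big(\sum_j\zeta_j\big)\Big|\le\displaystyle\sum_j\Big(\|\sigma_j-\sigma_j'\|+2\mathbb E[M_j;M_j\ge2]+2\min(m_j,m_j^2)\Big).$$

*Proof.* Take the two families independent and replace one summand at a time, conditioning on the others. For a function $g$ with values in $[0,1]$ and a counting measure $\xi$ of mass $M$,
$$\Big|g(\xi)-g(0)-\int\{g(\delta_y)-g(0)\}\,\xi(dy)\Big|\le2M1\{M\ge2\}.$$
The expectations of the integral under $\xi_j$ and $\zeta_j$ differ by at most $\|\sigma_j-\sigma_j'\|$. For a Poisson count of mean $m$ we have $\mathbb E[M;M\ge2]=m(1-e^{-m})\le\min(m,m^2)$. ∎

### A.2. Nearby Locations Rarely Give Neighboring Features

Fix a centered ball $\mathcal B\subset\mathbb R^d$ of radius $R$. Divide $I$ into $K$ congruent cubes $Q_1,\dots,Q_K$ of diameter $\tau=\sqrt N K^{-1/N}$. Let $\ell_j$ be the occupation density of $Z$ on $Q_j$, so that $\ell=\sum_j\ell_j$.

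Call $t\in I_r$ *crowded* if some $s\in I_r$ satisfies
$$0<|s-t|\le\tau,\qquad Z(s),Z(t)\in A,\qquad|F(s)-F(t)|\le2Rh.$$

**Lemma 8** *As $K\to\infty$, both of the following tend to zero:*
$$\epsilon_1(K)=\limsup_{r\to\infty}\frac{\mathbb E\,\#\{\text{crowded }t\}}n,\qquad\epsilon_2(K)=\mathbb E\int p\,\min\big(1,\max_jT\ell_j\big)\,dz .$$

*Proof.* Both random quantities are at most one. It therefore suffices to bound their expectations on the event $\{Z(I)\subset\Omega\}$, for an arbitrary fixed ball $\Omega$. All expectations in this proof are restricted to that event. Put
$$E_z=\{x\in A\cap\Omega:|f(x)-z|\le3Rh\},\qquad e_r(z)=n\operatorname{vol}(E_z).$$
By Lebesgue differentiation, $e_r\to e:=\operatorname{vol}(3\mathcal B)\,T1_\Omega$ almost everywhere and in $L_1$.

For any set $\mathcal C$ of crowded points,
$$\frac{\#\mathcal C}{n}=\frac1{\operatorname{vol}\mathcal B}\int\#\{t\in\mathcal C:F(t)\in z+h\mathcal B\}\,dz .$$
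Let $P_r(z)$ be the expectation of the integrand. A point $t$ counted at $z$ has $Z(t)\in E_z$, and its partner $s$ has $Z(s)\in E_z$. The first fact gives $P_r\le Ce_r$, and hence $P_r\le C|e_r-e|+\min(Ce,P_r)$. The reverse Fatou lemma yields
$$\limsup_r\frac{\mathbb E\,\#\mathcal C}n\le C\int\min\big(e,\ \limsup_rP_r\big)\,dz. \tag{3}$$

*Textures.* Let $\mathcal C$ consist of all crowded points. For $i\ge1$, at most $Ci^{N-1}$ integer vectors have length in $[i,i+1)$. By (A2) and the monotonicity of $\kappa$,
$$P_r(z)\le\operatorname{vol}(E_z)^2\sum_{0<|s-t|\le\tau}\kappa(|s-t|)\le Ce_r(z)^2\int_0^\tau\kappa(u)u^{N-1}du .$$
Now (3) and dominated convergence give $\epsilon_1\to0$.

On our event, $T\ell_j(z)$ is almost everywhere the limit of $n\operatorname{vol}\{t\in Q_j:Z(t)\in E_z\}/\operatorname{vol}(3\mathcal B)$. Fatou's lemma and (A2) give
$$\mathbb E\sum_j\big(T\ell_j(z)\big)^2\le\big(T1_\Omega(z)\big)^2\iint_{|s-t|\le\tau}\kappa(|s-t|)\,ds\,dt\to0 .$$
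So $\max_jT\ell_j(z)\to0$ in probability on that event, for almost every $z$. Since $\mathbb E\int p\le1$, dominated convergence gives $\epsilon_2\to0$.

*Templates.* Call $t$ *$M$-regular* if
$$|s-t|/M\le|Z(s)-Z(t)|\le M|s-t|\quad\text{for all }s\in I\text{ with }|s-t|\le1/M .$$
Let $o_M$ be the modulus of continuity of $\nabla Z$ at distance $1/M$. Once $M\ge\sup\|\nabla Z\|$, every irregular point lies in the closed set where the least singular value of $\nabla Z$ is at most $1/M+o_M$. The upper limit of the fraction of grid points in this set is at most its volume, which almost surely tends to zero as $M\to\infty$. Irregular points thus contribute arbitrarily little to $\epsilon_1$, uniformly in $K$.

Fix $M$, take $\tau\le1/M$, and let $\mathcal C$ consist of the crowded $M$-regular points. By (A2),
$$P_r(z)\le C\iint_{E_z^2}\ \sum_{0<|s-t|\le\tau}|s-t|^{-N}\,1\Big\{\frac{|x-y|}M\le|s-t|\le M|x-y|\Big\}\,dx\,dy .$$
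The sum vanishes unless $|x-y|\le M\tau$. At most $(3u)^N$ nonzero integer vectors have length at most $u$. For each $t$, the sum over $s$ is therefore at most
$$(M/|x-y|)^N\,(3rM|x-y|)^N=(3M^2)^Nn .$$
Let $Q$ range over the dyadic cubes whose side lies in $[M\tau,2M\tau)$. Points within distance $M\tau$ lie in equal or adjacent cubes, so
$$P_r(z)\le C_M\sum_Q\big(n\operatorname{vol}(E_z\cap Q)\big)^2 .$$
Only finitely many of these cubes meet $\Omega$. Lebesgue differentiation gives $\limsup_rP_r\le C_M\,T1_\Omega\cdot\sup_QT1_{Q\cap\Omega}$ almost everywhere. By Lemma 6 this tends to zero with $\tau$, and (3) gives $\epsilon_1\to0$.

Finally, $\ell_j\le\ell$, and $\ell_j$ vanishes outside a set of diameter at most $\tau\sup\|\nabla Z\|$. Such a set meets at most $2^N$ dyadic cubes $Q$ of the next larger side length. Hence $\max_jT\ell_j\le2^N\sup_QT(\ell1_Q)$. Lemma 6, applied to each path, and dominated convergence give $\epsilon_2\to0$. ∎

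### A.3. Proof of Theorems 1–2

We may assume that $0\le\Phi\le1$ and that $\Phi$ depends only on the points in $\mathcal B$. The constants below do not depend on $w$, on $K$, or on the parameter $b$ introduced in Step 2.

**Step 1: removing the singular part.** For any ball $\Omega$, the probability that $z+h\mathcal B$ contains a grid feature with $Z(t)\notin A$ is at most
$$\mathbb P(Z(I)\not\subset\Omega)+Cn\operatorname{vol}\{x\in\Omega\setminus A:f(x)\in z+h\mathcal B\}.$$
The second term tends to zero for almost every $z$, because a singular measure has derivative zero almost everywhere. Deleting these features changes the expression in (2) by $o(1)$, uniformly in $w$. From now on $\xi_z$ contains only the features with $Z(t)\in A$.

Let $\mathcal E(Z)\in[0,\operatorname{vol}V]$ denote the resulting absolute value in (2), viewed as a function of the path.

**Step 2: inserting independent shifts.** Choose smooth functions $\psi_j:I\to[0,1]$ that are positive exactly on the interior of $Q_j$ and equal one on all but a fraction $1/K$ of $Q_j$. Let $U_1,\dots,U_K$ be standard Gaussian vectors in $\mathbb R^{d_0}$, independent of each other and of $Z$. For $b>0$ put
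$$\tilde Z=Z+b\sum_j\psi_jU_j,\qquad\Lambda_K=\mathbb E\Big\|\sum_j\psi_jU_j\Big\|_{\mathcal H}<\infty .$$
A tilde marks objects computed from $\tilde Z$. By (G1), the expectation of a $[0,1]$-valued function of the path changes by at most $b\Lambda_K$ when $Z$ is replaced by $\tilde Z$.

Let $S=\int_Vw\,\Phi(\tilde\xi_z)\,dz$. Coupling Poisson processes shows that $\lambda\mapsto\Pi_\lambda\Phi$ is Lipschitz with constant $\operatorname{vol}\mathcal B$. Since $T$ is a contraction,
$$\mathbb E\mathcal E(Z)\le Cb\Lambda_K+C\,\mathbb E\|\tilde\ell-\ell\|_1+\mathbb E\big|S-\mathbb E[S|Z]\big|+\mathbb E\Big|\mathbb E[S|Z]-\int_Vw\,\Pi_{p(z)}\Phi\,dz\Big| . \tag{4}$$

To bound the second term, compare both densities with their convolutions with $\phi_c$. Using $\|\phi_c(\cdot-x)-\phi_c(\cdot-y)\|_1\le C|x-y|/c$, we obtain
$$\mathbb E\|\tilde\ell-\ell\|_1\le2\,\mathbb E\|\ell*\phi_c-\ell\|_1+2b\Lambda_K+Cb/c .$$
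With $c=\sqrt b$, this tends to zero as $b\to0$ for fixed $K$.

**Step 3: concentration.** Partition the grid into sets $J_j\subset Q_j$. Given $Z$, the features of $\tilde F$ on $J_j$ depend only on $U_j$. Changing $U_j$ alters $\Phi(\tilde\xi_z)$ only when $z$ is within $Rh$ of an old or a new feature from $J_j$. It therefore changes $S$ by at most $2\operatorname{vol}(\mathcal B)\,\#J_j/n$. Since $\#J_j/n\to1/K$, the Efron–Stein inequality bounds the upper limit of the third term in (4) by $CK^{-1/2}$.

**Step 4: Poisson approximation.** Condition on $Z$. For each $z$, apply Lemma 7 to the contributions of $J_1,\dots,J_K$ to $\tilde\xi_z$ on $\mathcal B$, with $\sigma_j'=T\ell_j(z)\,dy$. These Poisson intensities add up to $p(z)$. We integrate the three error terms over $z$ and take expectations.

For the first term, let
$$\eta_{j,r}=\frac1n\sum_{t\in J_j}\mathcal N\big(Z(t),\,b^2\psi_j(t)^2\,\mathrm{Id}\big).$$
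The intensity $\sigma_j$ gives a set $E\subset\mathcal B$ the mass $n\,\eta_{j,r}(A\cap f^{-1}(z+hE))$. By Fubini's theorem,
$$\int\|\sigma_j-\sigma_j'\|\,dz\le\operatorname{vol}(\mathcal B)\,\|\eta_{j,r}-\ell_j\,dx\|+\int_{\mathcal B}\|T\ell_j(\cdot+hy)-T\ell_j\|_1\,dy .$$
The last integral tends to zero by continuity of translation in $L_1$.

The Gaussian law in $\eta_{j,r}$ is continuous in total variation as $t$ varies in the interior of $Q_j$. The Riemann sums $\eta_{j,r}$ therefore converge in total variation to its integral over $Q_j$. That integral is within $2/K^2$ of $\ell_j*\phi_b$, because $\psi_j=1$ outside a part of $Q_j$ of volume at most $1/K^2$. By bounded convergence, the upper limit of the first error term is at most
$$C/K+C\sum_j\mathbb E\|\ell_j*\phi_b-\ell_j\|_1 .$$

For the second term, if $M_j\ge2$ then every point counted by $M_j$ is crowded for $\tilde Z$. Thus $\sum_j\int M_j1\{M_j\ge2\}\,dz$ is at most $\operatorname{vol}\mathcal B$ times the fraction of such points. The upper limit of its expectation is at most $C(\epsilon_1(K)+b\Lambda_K)$.

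For the third term, $m_j=\operatorname{vol}(\mathcal B)\,T\ell_j(z)$, so $\sum_j\min(m_j,m_j^2)\le Cp\min(1,\max_jT\ell_j)$. Its contribution is at most $C\epsilon_2(K)$.

**Conclusion.** All these bounds are uniform in $w$. Letting $r\to\infty$ and then $b\to0$ in (4), we get
$$\limsup_r\ \sup_{|w|\le1}\mathbb E\mathcal E(Z)\le C\big(K^{-1/2}+\epsilon_1(K)+\epsilon_2(K)\big).$$
By Lemma 8, the right side tends to zero as $K\to\infty$. ∎

### A.4. Proof of Theorem 3

Put $u_i=n^{1/d}\rho_k(i)$, $v(z)=m^{1/d}\nu_k(z)$ and $v_i=v(X_i)$. Up to a factor that tends to one, $\widehat D_\alpha$ equals $B_{k,\alpha}\,n^{-1}\sum_i(u_i/v_i)^{d\beta}$.

**Moments.** No point lies in $k+1$ of the open balls with centers $X_i$ and radii $\rho_k(i)/2$. Otherwise the center of the largest one would have $k$ other sample points strictly closer than its $k$th neighbor. All these balls lie within distance $2\Delta$ of the origin, so
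$$\frac1n\sum_iu_i^d\le k(4\Delta)^d. \tag{5}$$
A union bound over the grid of $G$ gives
$$\mathbb P\big(v(z)^d\le x\big)\le Cx\qquad\text{for all }z\text{ and all }x>0. \tag{6}$$
By independence, (5) and (6) bound $\mathbb E\,n^{-1}\sum_i(u_i/v_i)^{d\gamma}$ uniformly in $n$ and $m$, for each $\gamma\in(\beta,1)$. By Jensen's inequality, $\widehat D_\alpha$ is bounded in $L_{\gamma/\beta}$. Since $D_\alpha\le1$, it remains to prove convergence in probability.

**Truncation.** Let $\chi_M$ be a Lipschitz function with values in $[0,1]$ that equals one on $[1/M,M]$ and vanishes outside $[1/(2M),2M]$. Set
$$a(u)=u^{d\beta}\chi_M(u),\qquad c(v)=v^{-d\beta}\chi_M(v),$$
with value zero at $0$ and $\infty$. We have $0\le u^{d\beta}-a(u)\le M^{-d\beta}+M^{-d\alpha}u^d$. By (6),
$$\mathbb E\big[v(z)^{-d\beta}-c(v(z))\big]\le M^{-d\beta}+CM^{-d\alpha}.$$
Using (5) and independence, we conclude that
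$$\mathbb E\Big|\frac1n\sum_i\big\{(u_i/v_i)^{d\beta}-a(u_i)c(v_i)\big\}\Big|\le CM^{-d\min(\alpha,\beta)}. \tag{7}$$

**The truncated sum.** Let $R_k(\xi)$ be the distance from the origin to the $k$th nearest point of $\xi$. Define $\bar a(\lambda)=\Pi_\lambda\,a(R_k)$ and $\bar c(\lambda)=\Pi_\lambda\,c(R_k)$.

Let $\mathcal B_\epsilon$ be the centered ball of radius $\epsilon<1/(4M)$, and put
$$\Phi(\xi)=\frac1{\operatorname{vol}\mathcal B_\epsilon}\int_{\mathcal B_\epsilon}a\big(\rho_k(y;\xi)\big)\,\xi(dy),$$
where $\rho_k(y;\xi)$ is the distance from $y$ to the $k$th nearest point of $\xi-\delta_y$. This is a local statistic. It is bounded because every term vanishes when $\mathcal B_\epsilon$ contains more than $k$ points. The Mecke formula [11, Theorem 4.1] gives $\Pi_\lambda\Phi=\lambda\bar a(\lambda)$, which is therefore a bounded function of $\lambda$.

The function $\nu_k$ is 1-Lipschitz and $m/n$ is bounded. Hence $c(v(z))$ changes by at most $C_M\epsilon$ when $z$ moves by $\epsilon h$, and
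$$\Big|\frac1n\sum_ia(u_i)c(v_i)-\int c(v(z))\,\Phi(\xi_z)\,dz\Big|\le C_M\epsilon .$$
With probability as close to one as we wish, $\Phi(\xi_z)$ and $p(z)$ vanish outside a fixed ball $V$.

Apply (2) to $F$, conditionally on $G$, with the bounded weight $c(v(z))$. The weight depends on $m$, which the supremum in (2) permits. The last integral then equals
$$\int c(v(z))\,p\,\bar a(p)\,dz+o_P(1).$$
Next apply (2) to $G$, conditionally on $F$, with the statistic $c(R_k)$ and the bounded weight $p\,\bar a(p)$. Since $\epsilon$ is arbitrary,
$$\frac1n\sum_ia(u_i)c(v_i)\to\int p\,\bar a(p)\,\bar c(q)\qquad\text{in probability.} \tag{8}$$

**The constant.** Let $\omega_d$ be the volume of the unit ball. Under a Poisson process of intensity $\lambda>0$, the variable $\lambda\omega_dR_k^d$ has the gamma distribution with shape $k$. As in [17, 18], its moments give, as $M\to\infty$,
$$\bar a(\lambda)\to(\omega_d\lambda)^{-\beta}\frac{\Gamma(k+\beta)}{\Gamma(k)},\qquad\bar c(\lambda)\to(\omega_d\lambda)^{\beta}\frac{\Gamma(k-\beta)}{\Gamma(k)}.$$
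Both functions are bounded by their limits, and $\bar c(0)=0$. By dominated convergence the limit in (8) tends to $D_\alpha/B_{k,\alpha}$. Together with (7), this proves the theorem. ∎

### A.5. Proofs of Theorem 4 and Proposition 5

**Charts of piecewise smooth maps.** By Sard's theorem, the set where $\nabla f$ has rank less than $d$ has a null image. A chart therefore meets it in a null set. This excludes charts when $d>N$, and when $d=N$ and $O$ is empty.

If $d<N$, then near a point of rank $d$ the map $f$ is a coordinate projection after a smooth change of variables. By Fubini's theorem, a Borel set on which it is injective is null, so again there is no chart. If $d=N$ and $O$ is nonempty, the inverse function theorem supplies a chart.

**Inconsistency.** Put $g(z)=\mathbb E\,q(z)^\beta$. This function is essentially bounded, since $\mathbb Eq$ is, and $\int_Og>0$. By independence,
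$$\mathbb E[D_\alpha|F]=\int p^\alpha g .$$

The set $O$ is covered by countably many closed cubes, near each of which $f$ has a smooth local inverse. Choose one such cube on which $g$ has positive mean. Cut it into $L$ congruent slabs orthogonal to the first axis, and choose a slab on which the mean of $g$ is at least as large.

Let $F_0$ be a coordinatewise affine bijection from $I$ onto this slab. Its feature density $p_0$ is uniform on the slab. With positive constants independent of $L$,
$$\int p_0^\alpha g\ge2c_0L^{-\beta},\qquad|\partial_1F_0|\le C_0/L .$$

A map that is close enough to $F_0$ in $C^1$ is injective, has nearly the same Jacobian, and takes values in a small neighborhood of the slab. Its feature density is thus close to $p_0$ in $L_1$. By (A1) and (G2), $Z$ has full support in $C^1(I;\mathbb R^N)$. So with positive probability $Z$ is as close as we wish to $f^{-1}\circ F_0$, where $f^{-1}$ is the local inverse. Consequently there is an event $\mathcal A$ of positive probability, determined by $F$, on which
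$$\int p^\alpha g\ge c_0L^{-\beta},\qquad\sup|\partial_1F|\le2C_0/L .$$

For $r>k$, each grid point has $k$ other grid points in its row within distance $k/r$. Since $h=1/r$ when $d=N$, we have $u_i\le2kC_0/L$ on $\mathcal A$. By (6), $\mathbb E[\widehat D_\alpha|F]\le CL^{-d\beta}$ there, with $C$ independent of $L$.

If $\widehat D_\alpha\to D_\alpha$ in probability, Fatou's lemma on $\mathcal A$ gives $c_0L^{-\beta}\le CL^{-d\beta}$. As $d\ge2$, this is false for large $L$. ∎

**Proof of Proposition 5.** The map $F$ is bi-Lipschitz on $I$. Thus $\rho_k(i)\le C/r$, and the $k$ nearest neighbors of $X_i=F(t)$ come from grid points within $C'/r$ of $t$. Uniform continuity of $\nabla F$ gives $r\rho_k(i)-\lambda_k(t)\to0$, uniformly over the grid points farther than $C'/r$ from the boundary. The remaining points form a vanishing fraction of the grid.

Continuity of $G$ gives $\nu_k(z)\to\operatorname{dist}(z,G(I))$ uniformly in $z$, and this limit is bounded away from zero on $F(I)$. Since $\lambda_k$ is continuous, the claim follows from the convergence of Riemann sums in (1). ∎
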